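# Decentralized Goal Assignment with a Common Gain Makes $N^{\Theta(N)}$ Swaps in the Worst Case in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many times $N$ interchangeable point robots can change their goal assignment under the Optimal Goal Assignment policy of Panagou, Turpin and Kumar, run without its collision avoidance layer. Under this policy robots move straight toward their goals, and a connected group reassigns its goals optimally whenever a communication link appears. For a common feedback gain we prove that no assignment is used twice, so there are at most $N!-1$ swaps. For all large $N$ we then construct an open set of planar instances with at least $N^{\kappa N}$ swaps, where $\kappa>0$ is an absolute constant. These instances have clustered goals and finely tuned initial positions, and all their communication events are generated by the robots' own motion. For arbitrary unequal gains we prove that the number of swaps is finite, without dwell time or hysteresis.

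## I. Introduction

Local exchange of goals is a standard way to coordinate interchangeable robots with limited communication. Turpin, Michael and Kumar [2] used pairwise exchanges to decentralize concurrent assignment and trajectory planning. Panagou, Turpin and Kumar [1] let each connected group minimize its sum of squared distances to the goals. They called this the Optimal Goal Assignment (OGA) policy and studied it as a switched system. Related work treats completion time and distance under limited communication [3], [4], and completeness of goal exchange among obstacles [5].

One OGA decision takes $O(N^3)$ time. The total cost also depends on the number of decisions, which [1] discusses qualitatively but does not bound. Monotonicity of the cost gives no bound by itself. The robots move between decisions, so an assignment that was rejected earlier could become attractive again.

For stationary points, cost-decreasing exchanges terminate trivially; see [6] for a recent method of this kind. Long improving sequences are known in static problems. Pak [7] found monotone paths of factorial length on the assignment polytope, and Englert, Röglin and Vöcking [8] found exponentially long planar 2-opt sequences for the traveling salesman problem. In those results an adversary selects the moves. Under OGA only robots in one connected group can interact, and the dynamics determines when they do.

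The closest dynamical question concerns collisions of hard balls. Their number is finite [9], but it can be exponential in space [10] and in the plane [11]. We take from [10] the idea of working with the gaps near a configuration of exact contacts, and from [8] the idea of a counter whose levels reset one another. Our upper bounds use a monotone quantity, as finiteness proofs for hard balls do. We know of no earlier worst-case estimate of the number of OGA swaps.

### A. Overview and Contributions

Throughout, robots are points and the collision avoidance policy of [1] is switched off.

*Contribution 1:* With a common gain, an abandoned assignment never returns (Theorem 1). This holds for any rule that makes only cost-decreasing swaps, and it survives disturbances up to a sharp threshold. With unequal gains assignments can return, but the number of swaps is finite (Theorem 2). Thus finiteness of switching, which [1] first assumes and then supports by an analysis of Zeno points and a hysteresis rule, follows from cost decrease alone.

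*Contribution 2:* The undisturbed, range-triggered OGA policy can make $N^{\kappa N}$ swaps in the plane (Theorem 3). With a common gain, the worst case is therefore $N^{\Theta(N)}$. The construction has tightly clustered goals and extremely small initial tolerances, so it does not describe typical instances.

Section II formulates the problem. Sections III and IV prove the upper and lower bounds, and Section V lists what remains open.

## II. Problem Formulation

There are $N$ robots at $r_1,\dots,r_N\in\mathbb R^2$ and $N$ distinct goals $g_1,\dots,g_N$. Let $\Delta>0$ be the least distance between two goals. Under an assignment (permutation) $\sigma$, the robots obey

$$\dot r_i=-\lambda_i\,(r_i-g_{\sigma(i)}),\qquad \lambda_i>0. \tag{1}$$

Write $r$ and $G_\sigma$ for the stacked vectors $(r_i)$ and $(g_{\sigma(i)})$. The cost of $\sigma$ is $V_\sigma(r)=\|r-G_\sigma\|^2$. Since $\|G_\sigma\|$ is independent of $\sigma$,

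$$V_\sigma(r)-V_\tau(r)=2\,r\cdot(G_\tau-G_\sigma). \tag{2}$$

In particular, minimizing the cost means maximizing $\sum_i r_i\cdot g_{\sigma(i)}$.

Two robots are *linked* when their distance is at most $R_c$. The **OGA policy** acts at the initial time in every connected component, and afterwards in any component in which a new link appears. The component redistributes its goals so as to minimize its cost, and keeps its current assignment if that is already optimal. A *swap* is a change of assignment, involving any number of robots.

An execution is *descending* if it follows (1) between swaps and each swap strictly lowers the cost at that instant. Every OGA execution is descending. So is an execution in which robots make improving exchanges over unreliable links.

*Problem Description:* Let $S(N)$ be the supremum of the number of OGA swaps over all planar instances with $N$ robots and $\lambda_1=\dots=\lambda_N$. Determine the growth of $S(N)$.

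## III. Upper Bounds on the Number of Swaps

### A. The Common Gain Case

**Theorem 1.** *If all gains equal $\lambda$, a descending execution never returns to an assignment that it has left. Hence $S(N)\le N!-1$. The same conclusion holds if measurable disturbances $\nu_i(t)$ with $\|\nu_i(t)\|\le\lambda\Delta/2$ are added to (1).*

*Proof.* Let $\sigma$ be in use at some time. From then on put
$$F(t)=V_\sigma(r(t))-V_{\sigma(t)}(r(t)),$$
where $\sigma(t)$ is the current assignment. Then $F=0$ whenever $\sigma$ is in use, and $F$ jumps strictly upward at each swap. While $\tau$ is in use, (2) and $\|G_\tau\|=\|G_\sigma\|$ give

$$\dot F=-\lambda F+\lambda\|G_\tau-G_\sigma\|^2+2(G_\tau-G_\sigma)\cdot\nu .$$

Each block $g_{\tau(i)}-g_{\sigma(i)}$ is zero or has norm at least $\Delta$, so the last two terms have nonnegative sum. Thus $\dot F\ge-\lambda F$. Once $\sigma$ is left, $F$ stays positive, and $\sigma$ cannot return. ∎

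*Remark 1.* The disturbance threshold is sharp for descending executions. Take two robots with goals $(\pm\Delta/2,0)$, and let $z$ be the difference of their abscissas. Then $\dot z=\lambda(\pm\Delta-z)+(\nu_1-\nu_2)_x$, with the sign determined by the assignment. Disturbances of size greater than $\lambda\Delta/2$ can drive $z$ to the opposite sign, which makes a swap improving. This can be repeated forever.

### B. Avoiding Zeno Behavior for Arbitrary Gains

The common gain is needed in Theorem 1. Take goals $(\pm1,0)$, gains $2,1$, and robots at $(10,0),(9,0)$, with the first robot assigned to $(-1,0)$. A swap at $t=0$ is improving. At $t=\ln2$ the abscissas are $3.25$ and $4$, so swapping back is improving too.

**Theorem 2.** *For any positive gains, every descending execution has finitely many swaps.*

*Proof.* The current cost decays at least as fast as $e^{-2t\min_i\lambda_i}$. Once it is below $\Delta^2/4$, every robot is strictly closer to its own goal than to any other, and no further swap is possible. An infinite sequence of swaps would therefore have times converging to a finite limit. Velocities are bounded, so the positions would converge to some $\bar r$.

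Write $\|v\|_\Lambda^2=\sum_i\lambda_i\|v_i\|^2$. Among the assignments used infinitely often, choose $\sigma$ minimizing $\|G_\sigma-\bar r\|_\Lambda$, and define $F$ as before. While $\tau\ne\sigma$ is in use, (2) gives

$$\dot F=\|G_\tau-G_\sigma\|_\Lambda^2+\|G_\tau-r\|_\Lambda^2-\|G_\sigma-r\|_\Lambda^2 .$$

For every $\tau\neq\sigma$ used infinitely often, this is positive near $\bar r$. After a sufficiently late use of $\sigma$, the function $F$ therefore becomes positive and never decreases. So $\sigma$ is not used again, a contradiction. ∎

## IV. A Superexponential Lower Bound

**Theorem 3.** *There are absolute constants $\kappa>0$ and $N_0$ with the following property. For every $N\ge N_0$ and all $R_c,\lambda>0$, there are an initial assignment and a nonempty open set of planar initial positions, distinct goals and gains on which the OGA policy makes at least $N^{\kappa N}$ swaps. This set contains instances in which all gains equal $\lambda$. Consequently $S(N)=N^{\Theta(N)}$.*

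By scaling we take $R_c=\lambda=1$. We allow positions and goals to coincide until the last step of the proof.

We first give a long sequence of comparisons between small groups of robots. We then build a formation in which one circulating goal makes and breaks the links needed for these comparisons. The comparisons in turn replenish the goals consumed by the circulation. Finally, we find initial positions producing the required route by integrating backward in time.

### A. A Long Sequence of Comparisons

Fix $m\ge10$ and put $J=10m$. There are $2J+1$ *stores*, one at each abscissa $x=-1,-1+1/J,\dots,1$. Each store has a *depth* $d$ and is filled with *tokens*. The value of a token is a linear function of its location $(x,d)$. The types are:

- *blanks*, of value $0$;
- *weights* $\ell=1,\dots,m$, of value $W^\ell(d+s_\ell x)$, where $s_\ell=(-1)^{\ell-1}$ and $W$ is large;
- *fuel tokens* $f^\pm$, of value $-2d\pm\xi$, where $\xi=x-d/100$.

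To *compare* two stores is to redistribute their tokens so as to maximize the total value, keeping the number in each store fixed.

Five stores are special:

| Store | $P$ | $P'$ | $O$ | $Q'$ | $Q$ |
|---|---|---|---|---|---|
| $x$ | $-1$ | $-1+1/J$ | $0$ | $1-1/J$ | $1$ |
| $d$ | $40$ | $60.5$ | $59.75$ | $59$ | $80$ |

They satisfy

$$\xi(P')<\xi(P),\qquad \xi(Q')>\xi(Q)=0.2. \tag{3}$$

The *tanks* $P,Q$ hold $50m$ tokens each. Every other store holds a *bundle* of $40$ identical tokens.

For $s=\pm1$ put $\phi_s=d-60+sx$. Among the remaining stores, choose distinct stores $A^s_k$ with $sx\ge1/2$ and $B^s_k$ with $sx\le-1/2$, for $1\le k\le2m$. Also choose *homes* $H_1,\dots,H_m$. Set their depths so that

$$0<\phi_s(A^s_1)<\phi_s(B^s_1)<\phi_s(A^s_2)<\dots<\phi_s(B^s_{2m})<\tfrac14,\qquad \phi_{s_\ell}(H_\ell)=\tfrac12. \tag{4}$$

Unused stores have depth $60$. All stores other than the tanks then have $58\le d\le62$. Since $\phi_{-s}=\phi_s-2sx$,

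$$\phi_{-s}(A^s_k)<-\tfrac34,\qquad \phi_{-s}(B^s_k)>1. \tag{5}$$

Initially the bundle of weight $m$ is at $A_1^{-s_m}$, and the bundle of each weight $\ell<m$ is at $H_\ell$. The stores $P$ and $Q'$ are full of $f^+$, and $Q$ is full of $f^-$. All other stores hold blanks.

A *round* consists of two *laps*. At the start of each lap, one $f^-$ in $Q$ is replaced by an $f^+$, and one $f^+$ in $P$ is replaced by an $f^-$. We call an $f^+$ in $Q$ or an $f^-$ in $P$ *spent*. A round may include one comparison, made during its first lap. Otherwise it is *idle*.

**Lemma 1.** *For large $W$ there is a finite sequence of at least $m^{m-1}$ rounds, ending with an idle round, such that:*

1. *the tanks contain only fuel and never lack a token required by a lap;*
2. *each comparison has a unique outcome in terms of token types;*
3. *if a comparison involves an $f^-$, its two abscissas differ by at most $1$ and its right-hand store has depth at least $58$.*

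*Proof.* We define a procedure $\mathrm{Run}(\ell)$. It starts with bundle $\ell$ at a store where $\phi_{s_\ell}<-3/4$, with all lighter weights at home, with $f^+$ in $Q'$, and with blanks in $P',O$. It ends with bundle $\ell$ at home and these other conditions restored. It does not move heavier weights.

Let $\ell\ge2$ and $s=s_\ell$. Heavier weights occupy fewer than $m$ stores, so there are $m$ indices $k$ for which $A_k^s$ and $B_k^s$ both hold blanks. For these indices, in increasing order:

- move bundle $\ell$ to $A_k^s$;
- move bundle $\ell-1$ from its home to $B_k^s$;
- exchange these two bundles;
- call $\mathrm{Run}(\ell-1)$.

Finally move bundle $\ell$ home.

Each move to a store of blanks strictly increases the value, by (4) and (5). Each exchange strictly increases $\phi_s$ for bundle $\ell$, so it increases the total value when $W$ is large. Every step is thus the unique outcome of a comparison. By (5), the exchange leaves bundle $\ell-1$ at a valid starting store.

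$\mathrm{Run}(1)$ consists of seven comparisons.

- The first three move bundle $1$ to $P'$, to $Q'$, and to $H_1$. The corresponding values of $\phi_{+1}$ are $-1/2+1/J$, $-1/J$ and $1/2$, so these moves are improving for large $W$. The second pushes the $f^+$ bundle to $P'$.
- The fourth compares $P'$ with $P$. By (3), it exchanges this bundle for $40$ spent tokens $f^-$, provided that $P$ has that many.
- The fifth and sixth move the $f^-$ bundle from $P'$ to $O$ to $Q'$. Its value per token is $-1.99d-x$, which increases by more than $1.99\cdot0.75-1>0$ in each move.
- The seventh compares $Q'$ with $Q$. By (3), it exchanges the bundle for $40$ spent tokens $f^+$, provided that $Q$ has that many.

Statement 3 holds for these comparisons, and no others involve $f^-$.

Execute $\mathrm{Run}(m)$ with one comparison per round. It makes $m^{m-1}$ calls of $\mathrm{Run}(1)$. Just before the $q$-th such call, insert the least number of idle rounds needed to make the number $b_q$ of preceding rounds at least $20q$. We claim that

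$$20q\le b_q\le20q+20m. \tag{6}$$

Charge the three comparisons preceding a recursive call to that call. Each call is then charged at most ten comparisons. Let $p\le q$ be the last index with $b_p=20p$, where $b_0=0$. No idle rounds occur between rounds $b_p$ and $b_q$. Each comparison in this interval is charged to one of the level-one calls numbered $\max(p,1),\dots,q$, or to one of their ancestors. The number of such calls is at most

$$\sum_{\ell=1}^m\left(\frac{q-p}{m^{\ell-1}}+2\right)\le2(q-p)+2m .$$

This proves (6).

After $u$ laps have begun and a tank has been refilled $q-1$ times, it contains $u-40(q-1)$ spent tokens. By (6), this number is at least $40$ at the $q$-th refill and never exceeds $40m+54$ before it. At most $m$ rounds follow the last call of $\mathrm{Run}(1)$, including one final idle round. The number of spent tokens therefore stays below $50m$ throughout. ∎

### B. The Formation

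Let $(X,Y)$ be coordinates in the plane, and put

$$n=4J+1,\qquad \gamma=120n,\qquad \alpha=\frac1{1000\gamma},\qquad x=\frac{X}{40J},\qquad d=-200Y .$$

We describe a *nominal* configuration.

**Heads and stores.** On the line $Y=0$ place robots $c_1,w_1,c_2,w_2,\dots,c_n,w_n$, ten units apart, with $x(w_1)=-1$ and $x(w_n)=1$. Call them *heads*, and set $c_{n+1}=c_1$. The $c_k$ are *junctions*. The $w_k$ are *gates* for odd $k$ and *delays* for even $k$.

The gates have exactly the abscissas of the stores. Represent each store by robots at its point $(x,d)$, one per token. These robots lie between $0.2$ and $0.4$ below their gate.

**Tails and contacts.** Each head $h$ has a *side tail*, a robot at $h+(-\sqrt{1-\eta^2},\eta)$. Here $\eta=(1+\alpha)/\gamma$ for delays and $\eta=1/8$ otherwise. Each junction and gate also has a *top tail* at $h+(0,1)$.

A head and one of its tails form a *contact*. The *gap* of a contact is the distance between these two robots minus $1$. It is nominally zero.

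**Wires.** Define the points

$$h^{\leftarrow}=h+(-\tfrac32,\tfrac14),\quad h^{\uparrow}=h+(0,\tfrac32),\quad h^{\rightarrow}=h+(\tfrac9{10},\tfrac14),\quad h^{\downarrow}=h+(0,-\tfrac12).$$

Draw the following axis-parallel wires.

- (a) From $c_k^{\rightarrow}$ to $w_k^{\leftarrow}$.
- (b) From $c_k^{\downarrow}$ down to $Y=-3$, across to $X(c_{k+1})-4$, up to $Y=1/4$, and across to $c_{k+1}^{\leftarrow}$. For $k=n$, use $-6$ in place of $-3$.
- (c) From $w_k^{\rightarrow}$ across to $X(w_k)+3$, up to $Y=3$, across to $X(c_{k+1})$, and down to $c_{k+1}^{\uparrow}$. For $k=n$, use the height $9$ in place of $3$.
- (d) Along $Y=6$ from $X(w_1)$ to $X(w_n)$, with a vertical branch down to $w_k^{\uparrow}$ for each gate.

Place robots at the ends and corners of the wires, and along them at spacing at most $3/4$. Leave the strip $-1/2<Y<1/4$ free of wire robots. The formation has $O(m)$ robots, partitioned into *bodies*:

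- the body of $c_k$ consists of that head, wires (a) and (b), and the side tails of $w_k$ and $c_{k+1}$;
- the body of $w_k$ consists of that head, its store if it has one, wire (c), and the top tail of $c_{k+1}$;
- the *bus* consists of wire (d) and the top tails of the gates.

Each body is connected by distances less than $1$. Apart from the contacts, robots in different bodies are more than $1$ apart. The close cases occur around a head. There the side tail is at distance greater than $1.04$ from the store and from $h^\downarrow$, and greater than $1.3$ from the top tail. The top tail is at distance greater than $1.1$ from $h^\rightarrow$. Displace the wire robots slightly, so that no two robots in one body are at distance exactly $1$.

Near this configuration, the communication graph can change only through the signs of the gaps.

**Goals.** A token of value $ax+bd$ is represented by the goal

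$$g=(0,-\gamma)+\delta\left(\frac a{40J},\,-200b\right),\qquad\text{so that}\qquad r\cdot g=-\gamma Y+\delta(ax+bd). \tag{7}$$

Here $\delta>0$ will be small. Store robots hold their tokens. One head, the *carrier*, holds one additional token. Wire robots below $Y=0$ hold the goal $(0,-2\gamma)$, and all other robots hold the goal $(0,0)$. Call an assignment of this form *regular*. Its *state* records the contents of each store, the carrier, and the type of the carrier's token.

**Lemma 2.** *Fix $\delta>0$ sufficiently small. Start from a regular assignment, and let a union of bodies reassign its goals optimally at the nominal positions. The result is regular and maximizes the total token value among regular reassignments of that union.*

*Suppose also that the union contains the carrier. Let $\mu$ be the mean of the $x$-coordinates of its leftmost and rightmost heads.*

1. *Suppose it contains an $f^+$, and either it contains no $f^-$ or all its stores satisfy $\xi<\mu$. Then the new carrier is its rightmost head and holds $f^+$.*
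2. *Suppose it contains an $f^-$ and all its stores satisfy $\xi>\mu$. Then the new carrier is its leftmost head and holds $f^-$.*

*Proof.* For $\delta=0$, the optimal reassignments are exactly those that order the goals by height in the same way as the robots. From lowest to highest, the robots are the lower wire robots, the store robots, the heads, and all remaining robots. The optimal reassignments are therefore exactly the regular ones. There are finitely many assignments, so (7) proves the first claim for small $\delta$.

If the union contains fuel, its carrier must receive fuel. Otherwise, exchange the carrier's token with a fuel token in a store. The store has depth at least $40$, and the abscissas differ by less than $3$. The fuel token strictly gains value and the other token does not lose value, contradicting optimality.

Among heads, $f^+$ is best placed at the rightmost and $f^-$ at the leftmost. Compare placing $f^+$ at the rightmost head and $f^-$ in a store $p$ with placing $f^-$ at the leftmost head and $f^+$ in $p$. The first value exceeds the second by $2(\mu-\xi(p))$. Both claims follow. ∎

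A gap with unit vector $e$ from head to tail changes at rate

$$e\cdot(g_{\rm tail}-g_{\rm head})-\|r_{\rm tail}-r_{\rm head}\|.$$

At the nominal positions with $\delta=0$, this is $-1$ if the head is not the carrier and $\gamma e_Y-1$ if it is. Fix $\delta$ small enough for Lemma 2 and for the following bounds:

| Contact | Rate of its gap |
|---|---|
| any contact of a head other than the carrier | $(-1.1,\,-0.9)$ |
| top contact of the carrier | $(0.9\gamma,\ \gamma)$ |
| side contact of a carrier that is not a delay | $(\gamma/10,\ \gamma/8)$ |
| side contact of a carrier that is a delay | $(\alpha/2,\ 2\alpha)$ |

Now fix a neighborhood $\mathcal U$ of the nominal positions, goals and gains in which these bounds and the description of the communication graph remain valid. By finiteness, we can also require that any optimal reassignment for data in $\mathcal U$ be optimal for the nominal data.

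### C. Scheduling the Links

The carrier will make *hops* of three kinds. A hop $c_k\to w_k$ or $c_k\to c_{k+1}$ uses the side contact of its destination. A hop $w_k\to c_{k+1}$ uses the top contact of its destination.

In each lap the carrier visits $c_1,\dots,c_n$, with detours through some of the $w_k$:

- In an idle round, both laps visit every delay and no gate.
- To compare the stores of gates $w_j,w_i$ with $j<i$, the first lap visits $w_i$ and all delays to its left. The second lap visits $w_j$ and all delays to its right. There are no other detours.

Start with $w_{n-1},c_n$, follow the rounds of Lemma 1, and stop on entering the last delay of the last round. Write this itinerary as $h_0,\dots,h_M$. The carrier is to hold $f^-$ at $c_1$ and $f^+$ elsewhere.

A *stretch* is the part of the itinerary strictly between two consecutive visits to delays. Each stretch is nonempty and has no repeated head. The stretches containing gates are exactly those of the form

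$$c_i,w_i,c_{i+1},\dots,c_n,c_1,\dots,c_j,w_j,c_{j+1}, \tag{8}$$

one for each comparison.

Call a contact *latched at step $q$* if it is the top contact of a head $h_p$ such that $p\ge q$, the steps $p$ and $q$ lie in the same stretch, and $h_p$ is entered through its side contact. Nothing is latched when $h_q$ is a delay.

**Lemma 3.** *There are times $t_0<\dots<t_M$ and motions of the heads and tails obeying (1), with carrier $h_q$ during $(t_q,t_{q+1})$, such that at each $t_q$:*

1. *the contact used to enter $h_q$ has gap zero (for $q=0$, take its side contact);*
2. *the contacts latched at step $q$ have negative gaps;*
3. *all other gaps are positive.*

*The total duration, and the deviations from the nominal positions, can be made arbitrarily small.*

*Proof.* The itinerary specifies the goal of every head and tail, so we can integrate their motions backward. We maintain the following condition on entry to a delay:

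$(\ast)$ *The side gap of that delay is zero, and all other gaps lie in $[T,2T]$ for some $T>0$.*

Each tail belongs to just one contact. We can therefore arrange $(\ast)$ at $t_M$, with an arbitrarily small $T=T_M$, by displacing the tails.

Suppose $(\ast)$ holds at $t_b$, and let $h_a$ be the preceding delay. For $q=b-1,\dots,a$, integrate backward from $t_{q+1}$ with carrier $h_q$. Let $t_q$ be the time at which the gap of its entry contact reaches zero. In backward time the gaps of the carrier decrease and all other gaps increase.

*The stretch.* We show inductively that each stay with $a<q<b$ lasts at most $30T/\gamma$. There are at most $2n$ such stays, so their total duration is at most $T/2$. No head is repeated in the stretch. Both gaps of $h_q$ therefore lie in $[T,3T]$ at $t_{q+1}$. The rate bounds give

$$T/\gamma\le t_{q+1}-t_q\le30T/\gamma ,$$

which completes this induction.

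If $h_q$ is entered through its top contact, the stay lasts at most $3T/(0.9\gamma)$. Its side gap decreases by less than $T/2$ and remains positive.

If $h_q$ is entered through its side contact, the stay lasts at least $8T/\gamma$. Its top gap at $t_q$ then lies in $[-30T,-4T]$. Over the earlier part of the stretch, this gap increases in backward time by at most $0.55T$, so it remains negative.

These observations prove statements 1–3 throughout the stretch.

*The preceding delay.* At $t_{a+1}$ all gaps lie in $[-30T,3T]$. The side gap of $h_a$ is at least $0.9T/\gamma$, even if $h_a$ and $h_b$ are the same robot. The duration $\theta=t_{a+1}-t_a$ therefore satisfies

$$450T=\frac{0.9T}{2\alpha\gamma}\le\theta\le\frac{6T}\alpha .$$

At $t_a$ every other gap lies in

$$[0.9\theta-30T,\ 1.1\theta+3T]\subset[0.8\theta,\ 1.6\theta].$$

Thus $(\ast)$ holds at $t_a$, with $0.8\theta\le5T/\alpha$ in place of $T$.

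These estimates are valid as long as the motion stays in $\mathcal U$. They bound the total duration by $T_M$ times a constant depending only on the itinerary and $m$. Speeds are bounded, so for small $T_M$ the motion never leaves $\mathcal U$. ∎

### D. Proof of Theorem 3

Start just after $t_0$, when all gaps are positive. Place the heads and tails as in Lemma 3, and all other robots at their nominal positions. Use the initial contents from Section IV-A, with $f^+$ at the carrier $h_0$. For small $T_M$, every robot stays within the range allowed by $\mathcal U$ until $t_M$. The initial components are the bodies, so the initial OGA decision preserves the state.

We show inductively that OGA follows the itinerary and performs the comparisons of Lemma 1.

Between $t_q$ and $t_{q+1}$, the gaps of $h_q$ increase and all other gaps decrease. By Lemma 3, new links appear in only two ways. The contact of the next hop closes at $t_{q+1}$. In addition, if $h_q$ is a delay, the contacts latched for the next stretch close during the stay.

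*Decisions during a delay.* Suppose the top contact of $c_{k+1}$ is latched. Then $c_{k+1}$ is entered directly from $c_k$. Since no head repeats in a stretch, $w_k$ is neither in that stretch nor the current delay. The resulting component consists of the bodies of $w_k$ and $c_{k+1}$. It has no carrier and at most one store, so the state does not change.

The remaining latched contacts occur in a stretch (8), and attach $w_i$ and $w_j$ to the bus. Attaching just one of them leaves the state unchanged. When both are attached, Lemma 2 shows that OGA compares their stores. This happens during the first lap of the round, as required.

*Decisions at hops.* Lemma 3 gives the following components, where heads stand for their bodies.

| Hop | Component |
|---|---|
| $c_k\to c_{k+1}$ | $c_k,\ w_k,\ c_{k+1}$ |
| $w_k\to c_{k+1}$ | $w_k,\ c_{k+1}$ |
| $c_k\to w_k$, a delay | $c_k,\ w_k$ |
| $c_i\to w_i$ in (8) | $c_i,\ w_i,\ w_j$, bus |
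| $c_j\to w_j$ in (8) | $c_j,\ w_j$, bus |

There are three cases.

1. *The destination is $c_1$.* It is the leftmost head of the component, and the only store is $Q$. Here $\mu<0<\xi(Q)$, and $Q$ contains an $f^-$ by Lemma 1. By Lemma 2, $c_1$ becomes the carrier and holds $f^-$. The previous carrier's $f^+$ enters $Q$.

2. *The hop is $c_i\to w_i$ in (8).* The destination is the rightmost head, and $\mu=(x(w_i)+x(w_j))/2$. If an $f^-$ is present, statement 3 of Lemma 1 gives $\xi\le x(w_i)-0.58<\mu$ for the right store. The left store has $\xi<x(w_j)<\mu$. By Lemma 2, $w_i$ receives $f^+$. The two stores have just been compared, with a unique outcome, so their contents do not change.

3. *Any other hop.* The destination is the rightmost head, and there is at most one store. Such a store has abscissa within $1/J$ of $\mu$ and depth at least $40$, so $\xi<\mu$. An $f^+$ is available: it is the carrier's token, except on leaving $c_1$, when the component contains $P$. By Lemma 2, the destination receives $f^+$. On leaving $c_1$, one $f^+$ in $P$ is replaced by $f^-$. In the other cases the store is unchanged.

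The tanks are therefore used exactly as in Lemma 1, and the induction is complete. Each hop changes the assignment, so there are at least $M\ge m^{m-1}$ swaps.

*Perturbation.* Perturb the initial positions, goals and gains by at most $\rho$. In $\mathcal U$ every decision above has the same effect on the state. Exchanging goals of the same type affects velocities by only $O(\rho)$. Each hop contact reaches zero with nonzero speed.

Induction over the finitely many hops now shows that the hop times, and the gaps at those times, converge to their unperturbed values as $\rho\to0$. The strict signs in Lemma 3 persist, as does the monotonicity of each gap between hops. The preceding argument thus applies for all sufficiently small $\rho$. This gives an open set of instances, including ones with distinct positions, distinct goals and all gains equal to $1$.

The formation has at most $Cm$ robots for an absolute constant $C$. Given a large $N$, take $m=\lfloor N/C\rfloor$ and place any additional robots far away, near their own goals. Then $m^{m-1}\ge N^{\kappa N}$ for an absolute $\kappa>0$. Together with Theorem 1, this gives $S(N)=N^{\Theta(N)}$. ∎

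## V. Concluding Remarks

With a common gain, the OGA policy for point robots never repeats an assignment. In the plane it can nevertheless visit a fixed positive power of the total number of assignments. Polynomial time per decision therefore gives no polynomial bound in $N$ on the total computation or communication. The hysteresis rule of [1], which requires a pair to disconnect before it triggers another decision, does not prevent this: every swap after the initial time in our construction is triggered by a new link.

The construction uses tightly clustered goals and concentrates its swaps in a very short time. We have not shown that superpolynomially many swaps can occur with goals separated by $R_c$, with inputs of polynomial bit length, or with collision avoidance active. For unequal gains, it remains open whether the finite number of swaps in Theorem 2 is bounded by a function of $N$ alone.
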